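# An Elementary Proof of the Rockafellar–Wets Theorem on Subdifferentiation and Conditional Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets showed that $E^{\mathcal G}$ and $\partial$ commute on a normal convex integrand on $\Omega\times\mathbb R^n$ when the closure of its effective domain is $\mathcal G$-measurable, subject to summability and continuity conditions and the existence of a regular conditional probability. We prove their theorem, under the same hypotheses, using only monotone convergence, finite-dimensional separation and measurable selection.

&nbsp;

This note concerns the interchange theorem of Rockafellar and Wets [10]. The original proof takes place in the dual of $\mathcal L^\infty$. Our aim is to show that the theorem can be proved in $\mathbb R^n$, for one conditional law at a time.

Fix a probability space $(\Omega,\mathcal A,P)$, a $\sigma$-field $\mathcal G\subset\mathcal A$, and an $\mathcal A$-normal convex integrand $f:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Thus the epigraph of $f(\omega,\cdot)$ is closed and convex and depends measurably on $\omega$. We write $\mathcal L^p_n(\mathcal G)$ for $\mathcal L^p(\Omega,\mathcal G,P;\mathbb R^n)$, $e_1,\dots,e_n$ for the coordinate vectors, and
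$$I_f(x)=\int f(\omega,x(\omega))\,P(d\omega).$$
The standing assumptions are those of [10]. The first two are:

(1) $I_f$ is finite at some $\mathcal G$-measurable function;

(2) $I_{f^*}$ is finite at some summable function $\bar v$, where $f^*$ is the conjugate integrand.

By (2) and Fenchel's inequality, the summable function $a=|\bar v|+|f^*(\cdot,\bar v)|$ satisfies
$$f(\omega,y)\ge -a(\omega)(1+|y|)\qquad\text{for all }y\in\mathbb R^n.\tag{3}$$

It is also assumed that $\mathcal A$ is countably generated and that there is a regular conditional probability $P_\omega=P^{\mathcal G}(\,\cdot\mid\omega)$. We use the following elementary properties, in which the exceptional set of $\omega$ depends on the set or function considered.

**(P)** For almost every $\omega$, a $P$-null set is $P_\omega$-null, a $P$-summable function is $P_\omega$-summable, and a $\mathcal G$-measurable function $\varphi$ is $P_\omega$-a.s. equal to $\varphi(\omega)$.

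The first two hold because $P=\int P_\omega\,P(d\omega)$. For the third, apply the a.s. identity $P_\omega(G)=1_G(\omega)$ to the sets $G=\{\varphi<s\}$ with $s$ rational.

As in [10], conditional expectations are taken in their regular versions. For the integrand this means
$$E^{\mathcal G}f(\omega,y)=\int f(\zeta,y)\,P_\omega(d\zeta),$$
and for a closed-convex-valued measurable multifunction $\Gamma$ it means
$$E^{\mathcal G}\Gamma(\omega)=\operatorname{cl}\Big\{\int u\,dP_\omega\ \Big|\ u\text{ is }P_\omega\text{-summable},\ u(\zeta)\in\Gamma(\zeta)\ P_\omega\text{-a.s.}\Big\};\tag{4}$$
see Valadier [14] and Dynkin and Evstigneev [4]. When $\Gamma$ has a $P$-summable selection, $E^{\mathcal G}\Gamma$ can also be defined by projection [5]: its selections in $\mathcal L^1_n(\mathcal G)$ form the $\mathcal L^1$-closure of
$$\{E^{\mathcal G}u\mid u\in\mathcal L^1_n(\mathcal A),\ u\in\Gamma\text{ a.s.}\}.\tag{5}$$
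The two definitions are known to agree in that case. For completeness we verify this in the closing Remark.

The proof needs one standard measurability fact [11, 14.56, 14.36 and 14.6].

**(M)** If $x,d:\Omega\to\mathbb R^n$ and $p:\Omega\to\mathbb R$ are measurable, the multifunction
$$\zeta\mapsto\{u\in\partial f(\zeta,x(\zeta))\mid u\cdot d(\zeta)\ge p(\zeta)\}$$
is closed-valued and measurable. It therefore has a measurable selection on the set where it is nonempty.

The interchange at interior points of the domain of the integral functional goes back to Bismut [1]. At general points, Castaing and Valadier [2, Theorem VIII.37] obtained a formula with an additional recession cone. Rockafellar and Wets [10] removed that cone. They apply a sum rule in $\mathcal L^\infty$, split the resulting subgradient into a summable and a singular part by means of [9], and then eliminate the singular part. Extensions are due to Truffert [13] and to Pennanen and Perkkiö [8], whose argument also passes through singular functionals. Dentcheva and Ruszczyński [3] use directional derivatives and a vector-valued Hahn–Banach theorem, but treat only finite-valued integrands.

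The closest precedent for our method is the classical comparison of support functions through directional derivatives in the unconditional case; see Shapiro, Dentcheva and Ruszczyński [12, Theorem 7.47], and compare Ioffe and Tikhomirov [6, §8.3]. Steps 2 and 3 below are a reduced form of that argument, in which only one inequality has to be proved. The point of this note is that they suffice for the conditional theorem, because a $\mathcal G$-measurable domain is constant under almost every $P_\omega$. No duality theory for integral functionals and no earlier interchange formula is used.

Some hypothesis on the domain is needed. In an example from [10], $\mathcal G$ is trivial and $f(\omega,\cdot)$ is the indicator of $(-\infty,\xi(\omega)]$, with $\xi$ uniform on $[0,1]$. At $x=0$ the two sides of (6) below are then $[0,\infty)$ and $\{0\}$.

**THEOREM** (Rockafellar and Wets). *In addition to the standing assumptions, suppose that*

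(a) *the multifunction $D(\omega)=\operatorname{cl}\operatorname{dom}f(\omega,\cdot)$ is $\mathcal G$-measurable;*

(b) *$I_f(y)<+\infty$ whenever $y\in\mathcal L^\infty_n(\mathcal G)$ and $y(\omega)\in\operatorname{dom}f(\omega,\cdot)$ a.s.;*

(c) *$I_f$ is finite and norm continuous at some $x^0\in\mathcal L^\infty_n(\mathcal G)$ (continuity relative to this subspace is enough).*

*Then each $x\in\mathcal L^\infty_n(\mathcal G)$ satisfies*
$$\partial E^{\mathcal G}f(\omega,x(\omega))=E^{\mathcal G}\big[\partial f(\cdot,x(\cdot))\big](\omega)\qquad\text{a.s.}\tag{6}$$

*Proof.* **Step 1: passing to one conditional law.** By (c), the functions $f(\cdot,x^0\pm re_i)$ are summable for some $r>0$. Hence $\operatorname{int}D\neq\emptyset$ a.s.

For $q\in\mathbb Q^n$ let $G_q=\{\omega\mid q\in\operatorname{int}D(\omega)\}$. This is the union over $k$ of the sets on which $D$ contains all the points $q\pm e_i/k$, so $G_q\in\mathcal G$. Convexity gives $\operatorname{int}D(\omega)\subset\operatorname{dom}f(\omega,\cdot)$. We may therefore apply (b) to the function equal to $q$ on $G_q$ and to $x^0$ elsewhere. With (3), this shows that
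$$f(\cdot,q)\text{ is summable over }G_q.\tag{7}$$

Apply (P) to the countably many functions $a$, $1_{G_q}f(\cdot,q)$, $x$ and $\operatorname{dist}(q,D(\cdot))$. For almost every $\omega$ we obtain
$$x(\zeta)=x(\omega)\quad\text{and}\quad D(\zeta)=D(\omega)\qquad\text{for }P_\omega\text{-a.e. }\zeta,$$
$$f(\cdot,y)\text{ is }P_\omega\text{-summable for every }y\in\operatorname{int}D(\omega).\tag{8}$$
Here (8) is obtained first for rational $y$. It extends by convexity and (3), since each point of $\operatorname{int}D(\omega)$ is a convex combination of rational points of that set.

Fix such an $\omega$, and write $\mu$, $x$, $D$ for $P_\omega$, $x(\omega)$, $D(\omega)$. Put
$$F(y)=\int f(\cdot,y)\,d\mu,\qquad C=\operatorname{cl}\Big\{\int u\,d\mu\ \Big|\ u\text{ is a }\mu\text{-summable selection of }\partial f(\cdot,x)\Big\}.$$
The function $F$ is proper and the set $C$ is closed and convex. We have to show that $\partial F(x)=C$. Integration of the subgradient inequality gives $C\subset\partial F(x)$.

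Conversely, let $v\in\partial F(x)$. Then $f(\cdot,x)$ is $\mu$-summable, and we may replace $f(\zeta,y)$ by
$$f(\zeta,x+y)-f(\zeta,x)-v\cdot y.\tag{9}$$
This translates $D$ by $-x$, and both $C$ and $\partial F(x)$ by $-v$. So we may assume
$$x=v=0,\qquad f(\cdot,0)=0,\qquad F\ge0,$$
and must prove that $0\in C$. By separation, it suffices to show that the support function $h(z)=\sup_{c\in C}c\cdot z$ is nonnegative on $\mathbb R^n$.

**Step 2: $h\ge0$ on $\operatorname{int}D$.** Let $d\in\operatorname{int}D$. By (8), the functions $f(\cdot,d\pm re_i)$ are summable for some $r>0$.

As $t\downarrow0$, the quotient $f(\zeta,td)/t$ decreases to a limit $p(\zeta)\le f(\zeta,d)$. Its integral is $F(td)/t\ge0$. By monotone convergence, $p$ is summable and $\int p\,d\mu\ge0$.

For almost every $\zeta$, the ray $\{t(d,p(\zeta))\mid t\ge0\}$ lies on or below the graph of $f(\zeta,\cdot)$, so a hyperplane separates it from the epigraph. The hyperplane passes through the origin, which belongs to both sets. It is not vertical, because $d$ is interior to $\operatorname{dom}f(\zeta,\cdot)$. It is thus the graph of a linear function $y\mapsto u(\zeta)\cdot y$ with
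$$u(\zeta)\in\partial f(\zeta,0),\qquad u(\zeta)\cdot d\ge p(\zeta).$$
By (M), $u$ can be chosen measurable. It is then summable, because
$$\pm r\,u_i=u\cdot(d\pm re_i)-u\cdot d\le f(\cdot,d\pm re_i)-p.$$
Hence $C\ne\emptyset$ and $h(d)\ge\int u\cdot d\,d\mu\ge\int p\,d\mu\ge0$.

**Step 3: $h\ge0$ everywhere.** By homogeneity, $h\ge0$ on the open convex cone $K=\{td\mid t>0,\ d\in\operatorname{int}D\}$. Fix $d\in\operatorname{int}D$. Since $C\subset\partial F(0)$, we have $h(d)\le F(d)<+\infty$.

If $z\in\operatorname{cl}K$, then $z+\varepsilon d\in K$ for every $\varepsilon>0$, so
$$0\le h(z+\varepsilon d)\le h(z)+\varepsilon h(d).$$
Letting $\varepsilon\downarrow0$ gives $h(z)\ge0$.

If $z\notin\operatorname{cl}K$, there is a vector $w$ with $w\cdot z>0$ and $w\cdot y\le0$ for all $y\in\operatorname{cl}K$. Almost surely $\operatorname{dom}f(\zeta,\cdot)\subset D\subset\operatorname{cl}K$. Adding $tw$, $t>0$, to a summable selection of $\partial f(\cdot,0)$ therefore gives another one. Letting $t\to\infty$ gives $h(z)=+\infty$. ∎

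**COROLLARY.** *Let $f$ be a normal convex integrand satisfying (2), and put $F(y)=Ef(\cdot,y)$. Suppose that $\operatorname{cl}\operatorname{dom}f(\omega,\cdot)$ is a.s. constant, that $F(y)<+\infty$ whenever $y\in\operatorname{dom}f(\omega,\cdot)$ a.s., and that $F$ is finite and continuous at some point. Then for all $x\in\mathbb R^n$,*
$$\partial F(x)=\operatorname{cl}\{Eu\mid u\in\mathcal L^1_n(\mathcal A),\ u\in\partial f(\cdot,x)\text{ a.s.}\}.$$

*Proof.* Change $f$ on a null set so that $D$ is constant, and take $\mathcal G=\{\emptyset,\Omega\}$ and $P_\omega=P$. ∎

This is the corollary of [10], where it is traced to Ioffe and Tikhomirov and to Levin.

## Application

Let $v\in\mathcal L^1_n(\mathcal G)$, and consider the problem of minimizing $I_f(x)-E(v\cdot x)$ over $x\in\mathcal L^\infty_n(\mathcal G)$. Its pointwise optimality condition is
$$v\in\partial E^{\mathcal G}f(\cdot,x(\cdot))\quad\text{a.s.}\tag{10}$$
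*Under the hypotheses of the Theorem, (10) holds if and only if there is $u\in\mathcal L^1_n(\mathcal A)$ with*
$$u\in\partial f(\cdot,x(\cdot))\quad\text{and}\quad E^{\mathcal G}u=v\qquad\text{a.s.}\tag{11}$$
The function $u-v$ is then a multiplier for the constraint that $x$ be $\mathcal G$-measurable.

This statement goes beyond (6), since it involves no closure, but the argument of [10] yields it too. We recover it from the Theorem by a familiar use of Komlós's theorem [7]: a bounded sequence in $\mathcal L^1_n$ has a subsequence whose arithmetic means converge a.s. to a summable function. The last move, subtracting a conditional expectation, is taken from [10].

By (6), (11) implies (10). Assume (10). Then $E^{\mathcal G}f(\cdot,x)\le E^{\mathcal G}f(\cdot,x^0)+v\cdot(x-x^0)$, so $f(\cdot,x)$ is $P$-summable. The substitution (9), now made with the functions $x$ and $v$, preserves the hypotheses, with $x^0-x$ in place of $x^0$. We may thus assume that $x=v=0$, that $f(\cdot,0)=0$, and that $I_f\ge0$ on $\mathcal L^\infty_n(\mathcal G)$.

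The construction in Step 2 applies unchanged with $P$ and $x^0(\cdot)$ in place of $\mu$ and $d$. It gives a $P$-summable selection of $\partial f(\cdot,0)$. By (5) and (6), there are then summable selections $u^k$ with $E^{\mathcal G}u^k\to0$ in $\mathcal L^1$. They are bounded in $\mathcal L^1$, because
$$r|u^k_i|\le\max_\pm f(\cdot,x^0\pm re_i)-u^k\cdot x^0\qquad\text{and}\qquad E(u^k\cdot x^0)\to0.$$
After passing to arithmetic means of a subsequence, we may assume that $u^k$ converges a.s. to a summable selection $u$ of $\partial f(\cdot,0)$.

Put $w=E^{\mathcal G}u$. For $q\in\mathbb Q^n$ let $G=G_q\cap\{w\cdot q<0\}$. Since $u^k\cdot q\le f(\cdot,q)$, (7) and Fatou's lemma give
$$\int_G w\cdot q\,dP=\int_G u\cdot q\,dP\ge\limsup_k\int_G u^k\cdot q\,dP=0.$$
So $P(G)=0$. Almost surely, then, $w\cdot y\ge0$ for all rational $y\in\operatorname{int}D$, and hence for all $y\in D$. It follows that $u-w$ is again a selection of $\partial f(\cdot,0)$. Its conditional expectation is $0$, which proves (11).

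*Remark.* We verify that (4) agrees with the definition by projection. Let $\Gamma$ be closed-convex-valued and measurable, with a $P$-summable selection $u^0$. Every element of (5) is a selection of (4) by (P), and so is every $\mathcal L^1$-limit of such elements.

For the converse, let $u_z(\zeta)$ be the point of $\Gamma(\zeta)$ nearest to $z\in\mathbb R^n$. It is measurable in $\zeta$ [11, 14.17], and it is monotone and nonexpansive in $z$. In particular $|u_z-u^0|\le|z-u^0|$, so $u_z$ is summable under any probability for which $u^0$ is. For $g\in\Gamma(\zeta)$, the inequality $|kz-u_{kz}|\le|kz-g|$ yields
$$z\cdot u_{kz}\ge z\cdot g-|g|^2/(2k).$$
Thus $z\cdot u_{kz}$ increases to $\sup_{g\in\Gamma}z\cdot g$ as $k\to\infty$. By monotone convergence, for almost every $\omega$ the set (4) has the same support function as $\{\int u_z\,dP_\omega\mid z\in\mathbb R^n\}$. It is therefore the closure of $\{E^{\mathcal G}u^j(\omega)\mid j\ge1\}$, where $u^1,u^2,\dots$ are the rational convex combinations of the $u_q$, $q\in\mathbb Q^n$.

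Now let $v\in\mathcal L^1_n(\mathcal G)$ be a selection of (4), and let $\varepsilon>0$. Partition $\Omega$ into sets $A_j\in\mathcal G$ on which $|v-E^{\mathcal G}u^j|<\varepsilon$ a.s. Take the selection equal to $u^j$ on $A_j$ for $j\le J$ and to $u^0$ elsewhere. For large $J$, its conditional expectation is within $2\varepsilon$ of $v$ in $\mathcal L^1$. Hence $v$ lies in the closure of (5).
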